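# Tailing off with facet cuts: a lower bound for all rules that see only the current point

Claude

*Autonomous unpublished manuscript*

**Abstract** The cutting plane method repeatedly solves a linear relaxation and passes its optimal point to a separation rule. Conforti and Wolsey showed how one linear program almost surely yields a facet cut, and asked whether such cuts reduce tailing off. We show that, in the worst case, tailing off is unavoidable for every facet rule that sees the current point but neither the objective nor the earlier rounds. We give a flow polyhedron and a relaxation, each with a formulation of $O(n)$ constraints, on which every such rule returning at most $2^{\sqrt n}$ violated facets per round needs $2^{\Omega(\sqrt{n/\log n})}$ rounds for almost all objectives in an explicit family. The data have polynomial encoding length, the relaxations solved in these rounds have unique optima, and a single facet would close almost the whole gap. The bound covers every facet-generating normalization fixed independently of the objective. It remains superpolynomial for randomized rules with $o(n/\log n)$ bits of memory whose cuts have integer coefficients of $o(n/\log^2 n)$ bits. The bound for facets also holds for lift-and-project with one binary variable. Conversely, some memoryless rule, not necessarily efficient, always finishes on this polyhedron with $2^{O(\sqrt{n\log n})}$ cuts.

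**Keywords** Cutting plane algorithm · Cut selection · Normalization · Facets · Benders' algorithm · Split inequalities · Lower bounds

**Mathematics Subject Classification** 90C05 · 90C11 · 90C57 · 90C60

## 1 Introduction

Given a cost vector $c$, a polyhedron $X$ with few inequalities and a polyhedron $P$ accessed through separation, the cutting plane method solves $\min\{cx : x\in X\cap P\}$ in rounds. Each round finds an optimal point $x^*$ of the current relaxation and adds inequalities that are valid for $P$ and violated by $x^*$. These are usually obtained by maximizing the violation over a normalized cone of valid inequalities.

Conforti and Wolsey [10] proved that if the normalization is defined by a *core point* in the relative interior of $P$, then one linear program almost surely returns a facet or an improper face. They leave open whether a "correct" normalization exists, and they end by asking whether facet cuts reduce tailing off, the long sequence of rounds in which the bound hardly moves.

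Once fixed, a normalization is a map from points to cuts. We therefore study all such maps together:

> Can violated facets be chosen from the point $x^*$ alone so that the cutting plane method stops after polynomially many rounds, whatever the objective?

The number of cuts that are needed is not the obstacle, since in dimension $d$ at most $d+1$ inequalities of $P$ certify the optimal value. Nor is ignorance of the objective an obstacle in itself. For a system of $N$ inequalities, Clarkson's reweighting scheme [9] selects constraints using only the earlier iterates and solves $O(d\log N)$ small relaxations in expectation.

We show that the answer is nevertheless no, even if the rule has unlimited computing power, is randomized, and returns polynomially many facets in each round. The polyhedron $P$ is just the set of capacities that carry one unit of flow on parallel paths of length two. The lower bound tolerates an almost linear amount of memory, and it extends to non-facet cuts of bounded precision. It is a worst-case result: as in the Klee–Minty cube, some coefficients are exponentially large.

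Section 2 defines the rules that we consider and Sect. 3 outlines the results. The lower bound is proved in Sect. 4. In Sect. 5 we show that its exponent is correct up to a logarithmic factor, and that a moving core point escapes it. Section 6 treats split disjunctions and Benders' algorithm, and Sect. 7 lists open questions.

### 1.1 Relation to earlier work

Many criteria for choosing a cut have been proposed. They include Pareto-optimality (Magnanti and Wong [19]), minimal infeasible subsystems (Fischetti et al. [14]), depth (Cornuéjols and Lemaréchal [11], Cadoux [6]) and the facet property [10]. Brandenberg and Stursberg [5] place several of these in one framework, and Dey and Molinaro [13] survey the theory. These criteria concern the quality of a single cut. Papadakos [22] and Ben-Ameur and Neto [2] instead update a core point from round to round.

Less is known about the number of rounds. Dadush et al. [12] note the lack of general quantitative guarantees for the standard loop. Nemirovski's example, see [21, Sect. 3.3.2], shows that Kelley's method can take exponentially many rounds. It concerns one particular rule and a nonpolyhedral function, and it exploits ties in the relaxations. Chandrasekaran et al. [8] obtain a polynomial bound for perfect matchings with a rule that uses dual information and the earlier cuts.

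For the simplex method, lower bounds begin with Klee and Minty [18] and are usually tailored to a rule. Black [4] handles steepest edge with an arbitrary fixed norm, by an instance that depends on the norm. Our polyhedra and our family of objectives do not depend on the rule, but $P$ has exponentially many facets, so the settings differ. Marsden et al. [20] prove memory lower bounds for convex optimization. There the memory of the whole algorithm is limited, whereas here the relaxation keeps every cut and only the separation rule forgets.

Three ideas are borrowed. A binary counter whose low-order bits are reset is a standard device in simplex lower bounds, see Friedmann et al. [15]. The counting in Proposition 6 is a compression argument in the style of Gennaro and Trevisan [16]. The upper bound in Sect. 5.1 adapts Clarkson's analysis [9] and $\varepsilon$-nets [17]; a similar trade-off appears in multi-pass linear programming [7].

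## 2 Discussion of separation rules

Logarithms are to base 2. The *cutting plane algorithm* starts with $X_1=X$. In round $t$ it computes an optimal point $x^t$ of $\min\{cx:x\in X_t\}$, and it stops if $X_t=\emptyset$ or $x^t\in P$. Otherwise a rule returns some *cuts*, that is, inequalities valid for $P$ and violated by $x^t$. Adding them to $X_t$ gives $X_{t+1}$. No cut is ever deleted.

**Definition 1** An *$(S,K,\Delta)$-rule* for $(X,P)$ is a map whose input is a round number $t$, a point $x^*\in X\setminus P$ and a state $s\in\{0,1\}^S$. Its output is a new state and a list of at least one and at most $K$ cuts for $x^*$. The coefficients and right-hand sides of the cuts are integers of absolute value at most $\Delta$. The initial state is fixed. A *randomized rule* is a probability distribution over such maps, and a rule is *memoryless* if $S=0$.

The map may depend on $X$ and $P$ in any way, and it need not be efficiently computable. It is the same for all objectives.

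### 2.1 A flow polyhedron

Let $n\ge2$. Join a source to a sink by $n$ internally disjoint paths, where path $k$ consists of two arcs $(k,0)$ and $(k,1)$. The capacity vectors that allow a flow of value 1 form the polyhedron

$$P_n=\Big\{x\in\mathbb R^{2n}_+ : \exists f \text{ s.t. } f_k\le x_{k0},\ f_k\le x_{k1}\ (k=1,\dots,n),\ \sum_k f_k\ge1\Big\}.\tag{1}$$

For $y\in\{0,1\}^n$ write $x(y)=\sum_k x_{k,y_k}$.

**Proposition 1**

1. *$P_n=\{x\ge0: x(y)\ge1 \text{ for all } y\in\{0,1\}^n\}$, and each inequality $x(y)\ge1$ defines a facet.*
2. *If $\gamma x\ge\gamma_0$ is valid for $P_n$ and violated by a nonnegative point, then $\gamma\ge0$ and $\gamma_{k0}+\gamma_{k1}\ge\gamma_0>0$ for every $k$.*

*Proof* The maximum flow is $\sum_k\min\{x_{k0},x_{k1}\}=\min_y x(y)$. The polyhedron is full-dimensional, and the point with $x_{k,y_k}=0$ and $x_{k,1-y_k}=1$ for all $k$ violates only $x(y)\ge1$. This proves 1. The recession cone of $P_n$ is the nonnegative orthant, so $\gamma\ge0$, and a violation then forces $\gamma_0>0$. Finally, the incidence vector of path $k$ belongs to $P_n$. □

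**Remark 1** When $X\subseteq\mathbb R^{2n}_+$, the following are memoryless rules for $(X,P_n)$, provided that ties are broken using $x^*$ or at random.

- Truncate the cone of valid inequalities by one fixed inequality that makes the violation bounded, and return a basic optimal solution. It lies on an extreme ray, so it is a multiple of some $x(y)\ge1$. Thus $K=\Delta=1$, however complicated the normalization is. This includes the method of [10] with any fixed core point.
- Return a minimal infeasible subsystem of the system on $f$ in (1), as in [14]. Such a subsystem contains the demand constraint and one bound per path, so again $K=\Delta=1$.
- Return violated facets chosen by any score, at random, or by decomposing a deepest cut as in [6]. Here $\Delta=1$.
- Return any cuts determined by $x^*$, such as rounded deepest cuts, with $L$-bit integer coefficients. Here $\Delta=2^L$.

A moving core point uses memory. So does a warm start that influences the choice among tied cuts.

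## 3 Outline of the main results

Put

$$\mu=\min\left\{\sqrt{\frac{n}{\log(n\Delta)}},\ \frac{n}{1+S+\log K}\right\}.\tag{2}$$

Theorem 1 and Corollary 1 give a cone $X$ and objectives $c_h$, $h\in\{0,1\}^n$, with the following property. Every $(S,K,\Delta)$-rule for $(X,P_n)$ needs $2^{\Omega(\mu)}$ rounds for almost all $h$, and during these rounds the bound stays below $2^{-n}$ times the optimum.

Theorem 2 gives a memoryless rule for any system of inequalities. It follows that the best worst-case number of cuts for a deterministic memoryless facet rule on $P_n$ lies between $2^{\Omega(\sqrt{n/\log n})}$ and $2^{O(\sqrt{n\log n})}$. Theorem 3 transfers the lower bound for facets to a mixed integer program with one binary variable.

Here is the idea of the construction. The objective $c_h$ makes the arcs $(k,h_k)$ very expensive, so the cut that matters is $x(h)\ge1$. The paths are grouped into blocks. If a block has positive capacity in $x^*$, the rule can read the corresponding part of $h$. If it has capacity zero, the rule must guess, and the relaxation evades a wrong guess cheaply by raising that block. The constraints of $X$ make the blocks behave like a binary counter. When a high-order block becomes positive, the lower ones return to zero and must be discovered again.

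The main difficulty is that the next point is not ours to choose. It is the optimum of a linear program and lies on some of the cuts, so a rule can store information in its digits. A memoryless rule is therefore not really without memory. We show that a point holds too few bits for the rule to skip more than half of the levels of the counter.

## 4 Analysis of the cutting plane algorithm

### 4.1 The instances

Fix $n$, $\Delta$ and an even integer $r\ge2$ with $2r\le n$. Put

$$m=\lfloor n/(2r)\rfloor,\qquad B=n\Delta,\qquad M=\Delta B^{2r}.$$

Partition $\{1,\dots,n\}$ into *blocks* $V_1,\dots,V_{2r}$, each of size at least $m$. Blocks $2i-1$ and $2i$ form *level* $i$. For $p\in\mathbb R^{2r}$ write $b_i=p_{2i-1}$ and $a_i=p_{2i}$. Let $C$ be the cone defined by

$$\begin{aligned} p&\ge0\\ a_i&\ge Mb_i && i=1,\dots,r\\ p_v&\ge M(a_i-Mb_i) && i=1,\dots,r,\ \ v>2i,\end{aligned}\tag{3}$$

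and let

$$X=\{x\in\mathbb R_+^{2n} : \exists p\in C \text{ s.t. } x_{k0}+x_{k1}=p_v \text{ for all } v \text{ and all } k\in V_v\}.$$

By choosing one path in each block, we regard $p_v$ as a linear function of $x$ with $0,1$ coefficients. Then $X$ is described by $O(n+r^2)$ constraints with integer coefficients of absolute value at most $M^2$.

Let $H=(3n+2)!\,M^{2(3n+2)}$ and $\Lambda=2H^3$. For $h\in\{0,1\}^n$ define

$$c_hx=\Lambda^{2r}x(h)+\sum_{v=1}^{2r}\Lambda^{2r-v}p_v.\tag{4}$$

All these data have encoding length polynomial in $n$ and $\log\Delta$. The weights turn a lexicographic objective into a linear one, by the following standard fact.

**Proposition 2** *Let $Y$ be a nonempty pointed polyhedron in at most $3n+1$ variables, and let $\varphi_0,\dots,\varphi_\ell$ be affine functions that are nonnegative on $Y$. Assume that all data are integers of absolute value at most $M^2$. If $\bar x$ is the only lexicographic minimizer of $(\varphi_0,\dots,\varphi_\ell)$ over $Y$, then it is the only minimizer of $\sum_j\Lambda^{\ell-j}\varphi_j$ over $Y$.*

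*Proof* The point $\bar x$ is a vertex. By Cramer's rule, the value of $\varphi_j$ at a vertex is at most $H$ and has denominator at most $H$. At any other vertex, the first function whose value differs from that at $\bar x$ is larger by at least $H^{-2}$. Since $H^{-2}>H/(\Lambda-1)$, the later terms cannot compensate. Along a nonzero recession direction no $\varphi_j$ decreases, and by uniqueness some $\varphi_j$ increases. □

Call the restriction of $h$ to $V_v$ the *key* of block $v$. The face $F_h=\{x\in X:x(h)=0\}$ is disjoint from $P_n$. It consists of the points $x[p]$, $p\in C$, given by

$$x_{k,h_k}=0,\qquad x_{k,1-h_k}=p_v\qquad(k\in V_v).$$

Observe that *$x[p]$ depends only on $p$ and on the keys of the blocks with $p_v>0$.*

On $F_h$, a cut $\gamma x\ge\gamma_0$ returned by an $(S,K,\Delta)$-rule becomes

$$\sum_v\sigma_vp_v\ge\gamma_0,\qquad\text{where }\ \sigma_v=\sum_{k\in V_v}\gamma_{k,1-h_k}.\tag{5}$$

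By Proposition 1, $\sigma_v\in\{0,\dots,B\}$ and $\gamma_0\in\{1,\dots,\Delta\}$. The cut *matches* block $v$ if $\sigma_v=0$. In that case $\gamma_{k,1-h_k}=0<\gamma_{k,h_k}$ for all $k\in V_v$. Hence *a cut that matches a block determines the key of that block.*

**Proposition 3** *Consider finitely many inequalities (5), each with $\sigma\ne0$. Among the points of $C$ that satisfy them, there is a lexicographically smallest point $p$. Furthermore:*

1. *Every positive coordinate of $p$ satisfies $Mp_v\ge\Delta$.*
2. *Every coordinate of $p$ is at most $M^2\Delta$.*
3. *The point $p$ belongs to a set of at most $M^{9r}$ vectors that depends only on $n$, $r$ and $\Delta$.*

*Proof* Each inequality in (3) and (5) is a lower bound on its last variable in terms of the earlier ones. So $p$ is obtained by setting $p_1,p_2,\dots$ in turn to the largest of their lower bounds. Each step divides by an integer that is at most $B$. Hence $Dp$ is integral for some positive integer $D\le B^{2r}=M/\Delta$, which proves 1.

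A lower bound that comes from (5) is at most $\Delta$. Let $u_i=a_i-Mb_i\ge0$. If $u_i>0$, then $a_i>Mb_i\ge b_i\ge Mu_j$ for all $j<i$, so no lower bound on $a_i$ from (3) is tight. In that case $a_i\le\Delta$. Thus $u_i\le\Delta$ for every $i$. It follows that $b_i\le M\Delta$ and $a_i=Mb_i+u_i\le M^2\Delta$, the latter because either $u_i=0$ or $a_i\le\Delta$. This proves 2.

There are at most $M$ choices for $D$, and each $Dp_v$ lies in $\{0,\dots,M^3\}$. Since $M(M^3+1)^{2r}\le M^{9r}$, we obtain 3. □

### 4.2 The sequence of iterates

Fix a deterministic $(S,K,\Delta)$-rule and an objective $c_h$. Suppose that no cut returned before round $t$ matches all the blocks. By Propositions 2 and 3, the relaxation of round $t$ has the unique optimum $x^t=x[p^t]$, where $p^t$ is the lexicographically smallest point of $C$ that satisfies the earlier cuts. This point is not in $P_n$, so the algorithm continues.

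Let $\tau$ be the first round in which a cut that matches all the blocks is returned. It exists because only finitely many cuts are possible and none is returned in two different rounds. From now on we consider only the rounds $1,\dots,\tau$. The sequence $p^1=0,p^2,\dots,p^\tau$ is strictly increasing in the lexicographic order.

For $i=1,\dots,r+1$, the *$i$-prefix* of $p$ is $(b_1,a_1,\dots,b_{i-1},a_{i-1})$. Round $t$ is *$i$-clean* if $p^t$ satisfies

$$a_j=Mb_j\quad(j<i),\qquad a_j=b_j=0\quad(j\ge i).$$

The *$i$-run* starting at an $i$-clean round $t$ is the set of rounds $t'\ge t$ in which the $i$-prefix is the same as in round $t$. It is an interval. The 1-run starting at round 1 contains all $\tau$ rounds, and an $(r+1)$-run is a single round.

**Proposition 4** *Consider the $i$-run starting at an $i$-clean round $t$, and let $\pi$ be its $i$-prefix.*

1. *Every point of $C$ with $i$-prefix $\pi$ satisfies all cuts returned before round $t$.*
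2. *Let $t'$ belong to the run. If no cut of rounds $t,\dots,t'$ matches all blocks of levels $i,\dots,r$, then $t'+1$ also belongs to the run.*

*Proof* The point $p^t=(\pi,0)$ satisfies the earlier cuts, and their coefficients are nonnegative. This proves 1.

Under the hypothesis of 2, each cut of rounds $t,\dots,t'$ is a lower bound on a variable of level at least $i$. As in Proposition 3, we can extend $\pi$ one coordinate at a time to a point $p\in C$ that satisfies these cuts. By 1, it also satisfies the earlier ones. Hence $t'<\tau$, and $p^{t'+1}$ lies lexicographically between $p^{t'}$ and $p$. Its $i$-prefix is therefore $\pi$. □

For $i\le r$, an $i$-run splits into three consecutive phases, of which the last two may be empty:

- *phase I*, in which $b_i=a_i=0$;
- *phase II*, in which $b_i=0<a_i$;
- *phase III*, in which $b_i>0$.

An $i$-clean round is also $(i+1)$-clean, so phase I is an $(i+1)$-run. We call the $i$-run *lucky* if a cut of phase I matches block $2i$, or a cut of phase I or II matches block $2i-1$. In both cases the rule has matched a block that had capacity zero throughout the run up to that round.

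The next proposition is the reset of the counter.

**Proposition 5** *Let $i\le r$. If an $i$-run is not lucky, then its phase III is nonempty, and the first round of phase III is $(i+1)$-clean.*

*Proof* No cut of phase I or II matches block $2i-1$. By Proposition 4, the run cannot end in these phases. Let $t'$ be the first round of phase III, let $b>0$ be the value of $b_i$ in that round, and let $\pi$ be the $i$-prefix of the run. Put

$$p'=(\pi,\ b,\ Mb,\ 0,\dots,0).$$

This point satisfies $a_j=Mb_j$ for all $j$. It belongs to $C$, and it is the lexicographically smallest point of $C$ that begins with $(\pi,b)$. It suffices to show that $p'$ satisfies every cut returned before round $t'$, for then $p^{t'}=p'$.

The cuts returned before the run are satisfied by Proposition 4. A cut with $\sigma_{2i}\ge1$ is satisfied because $Mb\ge\Delta\ge\gamma_0$ by Proposition 3. As the run is not lucky, this covers all cuts of phase I.

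There remain the cuts of phase II with $\sigma_{2i}=0$. When such a cut was returned we had $b_i=0<a_i$. By (3) and Proposition 3, $p_v\ge Ma_i\ge\Delta$ for all $v>2i$ in that round. The cut was violated, so $\sigma_v=0$ for all $v>2i$. Thus it involves only the first $2i-1$ coordinates. On these $p'$ agrees with $p^{t'}$, which satisfies the cut. □

### 4.3 Lucky runs are rare

**Proposition 6** *Assume that*

$$m\ \ge\ 60\,r\log(n\Delta)+S+\log K.\tag{6}$$

*For every deterministic $(S,K,\Delta)$-rule, at most a fraction $2^{-r/2}$ of the vectors $h\in\{0,1\}^n$ have $\tau\le2^{r/2}$.*

*Proof* Put $\rho=r/2$ and $T=2^\rho$, and consider an $h$ with $\tau\le T$.

*A path with many lucky runs.* We build a tree whose root is the 1-run starting at round 1. For $i\le r$, every $i$-run in the tree has its phase I as a child. If it is not lucky, it has a second child, namely the $(i+1)$-run given by Proposition 5. The children of a run are disjoint subsets of it, so the leaves are distinct rounds.

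If every path from the root to a leaf had fewer than $\rho$ lucky runs, then every such path would branch more than $\rho$ times, and there would be more than $T$ leaves. Hence some path has at least $\rho$ lucky runs. Fix such a path, a set $J$ of $\rho$ levels at which its run is lucky, and the iterate $\bar p$ at its leaf.

Let $i\in J$. The $i$-run on the path has only one child, so

$$\bar p_{2i-1}=\bar p_{2i}=0.\tag{7}$$

Let $t_i$ be the first round of this run. Choose a cut that makes it lucky, let $t_i'$ be the round of that cut, and let $v(i)\in\{2i-1,2i\}$ be the block matched in the definition of luck. In all rounds from $t_i$ to $t_i'$, the first $v(i)$ coordinates of the iterate agree with those of $\bar p$.

*A short description of $h$.* Record:

- the vector $\bar p$;
- the set $J$ and the blocks $v(i)$, $i\in J$;
- for each $i\in J$, the rounds $t_i$ and $t_i'$, the state of the rule at the start of round $t_i$, and the position of the chosen cut in the list of round $t_i'$;
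- the keys of all blocks other than the $v(i)$, $i\in J$.

We claim that the record determines $h$. We recover the missing keys in decreasing order of $i\in J$. When we reach $i$, the keys of all blocks $v>v(i)$ are known. The keys of all blocks with $\bar p_v>0$ are also known, because by (7) they were recorded.

We now replay rounds $t_i,\dots,t_i'$ from the recorded state. Let $t$ be one of them. By Proposition 4, $p^t$ is the lexicographically smallest point of $C$ that agrees with $\bar p$ in the first $v(i)$ coordinates and satisfies the cuts of rounds $t_i,\dots,t-1$. For such points, the inequalities (5) involve only blocks whose keys are known. So we can compute $p^t$, then $x[p^t]$, and then the cuts and the next state produced by the rule. In round $t_i'$ we obtain a cut that matches block $v(i)$, and this cut determines its key. The claim follows.

*Counting.* By Proposition 3, the number of records is at most

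$$M^{9r}\cdot3^r\cdot(T^2\,2^SK)^{\rho}\cdot2^{\,n-\rho m}\ =\ 2^n\big(9M^{18}\,2^{\,r+S-m}K\big)^{\rho}.$$

We have $18\log M\le54\,r\log B$ and $r+5\le6\,r\log B$. By (6), the expression in parentheses on the right is at most $9/32<1/2$. □

We can now prove the lower bound.

**Theorem 1** *Let $S\ge0$ and $n,K,\Delta\ge1$ be integers, and let $r\ge2$ be an even integer such that $m=\lfloor n/(2r)\rfloor$ satisfies (6). Let $X$ and $c_h$ be as in Sect. 4.1, and let $\zeta_h=\min\{c_hx:x\in X\cap P_n\}$.*

1. *For every $h$ we have $0<\zeta_h<\infty$, and adding the single facet $x(h)\ge1$ to $X$ gives a bound of at least $(1-2^{-n})\zeta_h$.*
2. *Take any randomized $(S,K,\Delta)$-rule for $(X,P_n)$, and choose $h$ uniformly and independently of the rule. With probability at least $1-2^{-r/2}$, the cutting plane algorithm does not stop in the first $2^{r/2}$ rounds, and in each of these rounds the relaxation has a unique optimum, of value at most $2^{-n}\zeta_h$.*

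*Proof* Note that $\Lambda-1\ge2^nM^3$. Every $x\in X$ with $x(h)\ge1$ has $c_hx\ge\Lambda^{2r}$, so $\zeta_h\ge\Lambda^{2r}$. Next take $p=(1,M,\dots,1,M)\in C$, and set $x_{k,h_k}=1/n$ and $x_{k,1-h_k}=p_v-1/n$ for $k\in V_v$. This point lies in $X\cap P_n$, and its cost is at most

$$\Lambda^{2r}\big(1+M/(\Lambda-1)\big)\le(1+2^{-n})\Lambda^{2r}.$$

This proves 1.

Applying Proposition 6 to each outcome of the random choices of the rule shows that $\tau>2^{r/2}$ with the stated probability. For $t\le\tau$, the unique optimum is $x[p^t]\notin P_n$. By Proposition 3, its cost is at most $M^3\Lambda^{2r}/(\Lambda-1)\le2^{-n}\zeta_h$. □

Under (6) we have $r^2\le n$, so $X$ has $O(n)$ constraints.

**Corollary 1** *Let $\mu$ be given by (2). If $\mu\ge32$, then Theorem 1 applies with some $r\ge\mu/32$. In particular, on these instances:*

1. *Memoryless rules that return at most $2^{\sqrt n}$ violated facets per round need $2^{\Omega(\sqrt{n/\log n})}$ rounds for almost all $h$.*
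2. *The number of rounds is superpolynomial for almost all $h$ whenever $S+\log K=o(n/\log n)$ and $\log\Delta=o(n/\log^2n)$.*

*Proof* Let $r$ be the largest even integer not exceeding $\mu/16$. Then $r\ge\mu/32$. Moreover $n/(4r)\ge60\,r\log(n\Delta)$ and $n/(4r)\ge1+S+\log K$. Adding these two inequalities gives (6). □

## 5 Further aspects

### 5.1 A memoryless rule with subexponentially many cuts

In this subsection, ties in the relaxations are broken lexicographically. That is, we order points by $(cx,x_1,\dots,x_d)$ and assume that every nonempty relaxation has a smallest point, which is taken as the iterate. Such a point exists, for instance, if $X\subseteq\mathbb R^d_+$ and $c\ge0$.

**Theorem 2** *Let $P\subseteq\mathbb R^d$ be defined by $N\ge2$ inequalities, and let $q\ge2$ be an integer. There is a deterministic memoryless rule, depending only on this system and $q$, that returns at most $K=\lceil qd\ln(N+1)\rceil$ violated inequalities of the system per round. For all $X$ and $c$ as above, it is called fewer than $(d+2)^{\lceil\log_qN\rceil}$ times.*

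*Proof* Let $\ell=\lceil\log_qN\rceil$, and let $I_\ell$ be the whole system. We choose subsystems $I_1\subseteq\dots\subseteq I_\ell$ with $|I_{j-1}|=\lceil|I_j|/q\rceil$ so that a point satisfying $I_{j-1}$ violates at most $K$ members of $I_j$.

To see that this is possible, note that at most $(N+1)^d$ subsets of $I_j$ occur as the set of members violated by a point. Indeed, after the inequalities are relaxed slightly, each such subset corresponds to a different open cell of an arrangement of at most $N$ hyperplanes. A uniformly random choice of $I_{j-1}$ misses a given subset of more than $K$ members with probability less than $e^{-K/q}\le(N+1)^{-d}$. So some choice meets all the large subsets. Also $|I_1|\le q\le K$.

Given $x^*$, the rule finds the smallest $j$ such that $x^*$ violates a member of $I_j$, and it returns all violated members of $I_j$. Call this a round of *type* $j$.

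Consider consecutive rounds of types at most $j$, and let $Y$ be the relaxation in the first of them. If some point of $Y$ satisfies $I_j$, let $\bar x$ be the smallest one, and let $Y'$ be the set of points of $Y$ that strictly precede $\bar x$. Otherwise let $Y'=Y$. The set $Y'$ is convex, and none of its points satisfies $I_j$. By Helly's theorem, there is $I'\subseteq I_j$ with $|I'|\le d+1$ such that no point of $Y'$ satisfies $I'$.

All cuts added in these rounds belong to $I_j$. Hence the iterate of a round of type $j$ lies in $Y'$, and that round adds a new member of $I'$. So at most $d+1$ of the rounds have type $j$.

Let $T_j$ be the largest number of consecutive rounds of types at most $j$. Then $T_0=0$ and $T_j\le(d+1)+(d+2)T_{j-1}$. Therefore $T_\ell<(d+2)^\ell$. □

We make no claim that this rule can be implemented efficiently.

**Corollary 2** *Let $Z(n)$ be the least number with the following property. For every polyhedron $X\subseteq\mathbb R_+^{2n}$, some deterministic memoryless rule returning violated facets of $P_n$ uses at most $Z(n)$ cuts in total for every $c\ge0$, when ties are broken lexicographically. Then*

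$$2^{\Omega(\sqrt{n/\log n})}\ \le\ Z(n)\ \le\ 2^{O(\sqrt{n\log n})}.$$

*Proof* Apply Theorem 2 to the inequalities $x(y)\ge1$, with $d=2n$, $N=2^n$ and $q=2^{\lceil\sqrt{n\log n}\,\rceil}$. This gives the upper bound. A rule that uses at most $Z(n)$ cuts in total can be taken to be a $(0,Z(n),1)$-rule. For these parameters the upper bound gives $\mu=\Omega(\sqrt{n/\log n})$, and Corollary 1 gives the lower bound. □

### 5.2 Moving the core point

For $P_n$ and a core point $\hat x$, a basic optimal solution of the separation LP of [10] is a facet that maximizes

$$\frac{1-x^*(y)}{\hat x(y)-1}.\tag{8}$$

Corollary 1 applies to every fixed $\hat x$. On our instances, $2n$ bits of memory change the outcome, so the memory bound in Corollary 1 is within a logarithmic factor of the best possible for them.

**Proposition 7** *Let $U$ be the set of arcs that have had positive capacity in some iterate so far, including the current one. If each round uses (8) with the core point $\hat x=\mathbf 1+\chi^U$, then on the instances of Sect. 4.1 the facet $x(h)\ge1$ is returned within $2r+1$ rounds.*

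*Proof* The ratio (8) is at most $1/(n-1)$. While the iterates lie in $F_h$, this value is attained by $y=h$. So the chosen $y$ also attains it and uses no arc of $U$. The cut therefore matches every block that has been positive so far. If $y\ne h$, the next iterate is positive on a block that the cut does not match. That block is positive for the first time, which can happen at most $2r$ times. □

## 6 Applications in integer programming

### 6.1 Split disjunctions

In a pure lift-and-project algorithm [1], the cuts are valid for the convex hull of the two sides of a $0$–$1$ disjunction. We show that the lower bound already holds with one binary variable, although two linear programs then suffice to solve the problem.

Take the cone $X$ of Sect. 4.1 with $\Delta=1$. Let $R$ be the set of points $(x,f,z)$ that satisfy

$$x\in X,\qquad f_k\le x_{k0},\quad f_k\le x_{k1}\ \ (k=1,\dots,n),\qquad\sum_kf_k\le4z-2,\qquad0\le z\le1.$$

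The variable $z$ is required to be binary. Let $R^0$ and $R^1$ be the faces $z=0$ and $z=1$ of $R$, and put $R^*=\operatorname{conv}(R^0\cup R^1)$. Adding cuts valid for $R^*$ does not change these two faces, so every round separates over the same polyhedron $R^*$. Write

$$\eta=\sum_kf_k+2(1-z).$$

The bound on $\sum_kf_k$ in the definition of $R$ is equivalent to $\eta\le2z$.

**Proposition 8** *$R^*=\{(x,f,z)\in R:\eta\le x(y)\text{ for all }y\in\{0,1\}^n\}$.*

*Proof* On $R^0$ we have $\eta\le0\le x(y)$. On $R^1$ we have $\eta=\sum_kf_k\le x(y)$. So the inequalities are valid for $R^*$.

Conversely, let $(x,f,z)\in R$ satisfy them. We may assume $0<z<1$. Put $\nu_k=\min\{x_{k0},x_{k1}\}$. Then $\nu\ge f$ and $\sum_k(\nu_k-f_k)\ge2(1-z)$. Choose $g$ with $0\le g\le\nu-f$ and $\sum_kg_k=2(1-z)$. Then

$$(x,f,z)=(1-z)\Big(0,\ \frac{-g}{1-z},\ 0\Big)+z\Big(\frac xz,\ \frac{f+g}{z},\ 1\Big).$$

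The first point is in $R^0$. The second is in $R^1$, because $X$ is a cone, $f+g\le\nu$ and $\sum_k(f_k+g_k)=\eta\le2z$. □

Define the objective

$$c'_h(x,f,z)=\Lambda^{2r+1}x(h)+\Lambda^{2r}(2-\eta)+\sum_{v=1}^{2r}\Lambda^{2r-v}p_v.$$

**Theorem 3** *Let $n,r,S,K$ be as in Theorem 1 with $\Delta=1$. Take any randomized rule that does not depend on $h$, has $S$ bits of memory, and returns at most $K$ violated facet-defining inequalities of $R^*$ per round. Run the cutting plane algorithm from $R$ with objective $c'_h$, where $h$ is uniformly random. With probability at least $1-2^{-r/2}$, in each of the first $2^{r/2}$ rounds the relaxation has a unique optimum, and this optimum has $z=1/2$.*

*Proof* Both $R$ and $R^*$ have affine hull $\operatorname{aff}(X)\times\mathbb R^{n+1}$. By Proposition 8, a facet-defining inequality of $R^*$ that cuts off a point of $R$ is therefore equivalent on $R$ to some inequality $\eta\le x(y)$.

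If $x(h)=0$, then $f\le0$. Hence $\eta\le\min\{2z,2(1-z)\}\le1$, and $\eta=1$ holds exactly when $f=0$ and $z=1/2$. At such points the cuts read $x(y)\ge1$.

The functions $x(h),\,2-\eta,\,p_1,\dots,p_{2r}$ are nonnegative on $R$. By Propositions 2 and 3, until the cut with $y=h$ is returned, the unique optimum is $(x[p^t],0,1/2)$, where $p^t$ is the lexicographically smallest point of $C$ that satisfies the cuts so far. On inputs $(x,0,1/2)$, the rule acts as an $(S,K,1)$-rule for $(X,P_n)$. Proposition 6 now applies. □

### 6.2 Benders' algorithm for network design

The inequalities $x(y)\ge1$ are the feasibility cuts of Benders' algorithm [3] for a single-commodity network design problem whose subproblem is (1). Theorem 1 therefore bounds the number of rounds needed to solve the linear relaxation of the master problem.

A rule that knows both the objective and all the constraints can solve the problem itself, so something must be unknown to it. The unknown part need not be the objective. It can be a set of variables fixed to zero, as at a node of a search tree where some arcs have been closed.

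**Corollary 3** *Let the parameters be as in Theorem 1, and let $c^0x=\sum_v\Lambda^{2r-v}p_v$. Take any randomized $(S,K,\Delta)$-rule for $(X,P_n)$, which may depend on $c^0$ but not on $h$. For uniformly random $h$, run the algorithm with objective $c^0$ from the face $F_h$, obtained from $X$ by fixing the variables $x_{k,h_k}$ to zero. One facet proves that $F_h\cap P_n=\emptyset$. Yet, with probability at least $1-2^{-r/2}$, the algorithm needs more than $2^{r/2}$ rounds to detect this.*

*Proof* By Proposition 2, the iterates of rounds $1,\dots,\tau$ are again the points $x[p^t]$. Apply Proposition 6. □

**Example 1** We follow the counter for $r=2$, with four blocks of size $m$ and $h=(1,\dots,1)$. The rule chooses on each path the arc of smaller capacity, and it prefers arc $0$ in case of a tie. In the rounds below, this is the choice made by (8) for the core point $\hat x_{k0}=1$, $\hat x_{k1}=1+\theta$ with $\theta>0$ small. Put $\varepsilon=1/m$.

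| Round | $b_1$ | $a_1$ | $b_2$ | $a_2$ | Cut, restricted to $F_h$ |
|---|---|---|---|---|---|
| 1 | $0$ | $0$ | $0$ | $0$ | $b_1+a_1+b_2+a_2\ge\varepsilon$ |
| 2 | $0$ | $0$ | $0$ | $\varepsilon$ | $b_1+a_1+b_2\ge\varepsilon$ |
| 3 | $0$ | $0$ | $\varepsilon$ | $M\varepsilon$ | $b_1+a_1\ge\varepsilon$ |
| 4 | $0$ | $\varepsilon$ | $M\varepsilon$ | $M^2\varepsilon$ | $b_1\ge\varepsilon$ |
| 5 | $\varepsilon$ | $M\varepsilon$ | $0$ | $0$ | $b_2+a_2\ge\varepsilon$ |
| 6 | $\varepsilon$ | $M\varepsilon$ | $0$ | $\varepsilon$ | $b_2\ge\varepsilon$ |
| 7 | $\varepsilon$ | $M\varepsilon$ | $\varepsilon$ | $M\varepsilon$ | $0\ge\varepsilon$ |

Rounds 1–3, round 4 and rounds 5–7 are the three phases of the 1-run. In round 5 the blocks of level 2 have returned to zero, and the rule repeats the work of rounds 1–3. The facet $x(h)\ge1$ appears in round 7.

## 7 Final remarks

For facet cuts, the choice of a fixed normalization independent of the objective cannot by itself give a polynomial bound on the number of rounds. Such a bound requires further information, for example the history of the algorithm or full knowledge of the problem being solved. This gives a worst-case reason to update core points. Several questions remain.

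- The rule of Theorem 2 returns many cuts in each round. Does every memoryless rule that returns one facet per round need $2^{\Omega(n)}$ rounds on $P_n$ for some relaxation and objective?
- Theorem 1 limits the precision of non-facet cuts and requires all returned inequalities to be violated. Does a similar bound hold for exact deepest cuts in every norm, or for rules that also add satisfied inequalities?
- Proposition 7 uses linear memory. Are there polyhedra with compact formulations on which every objective-independent rule with a polynomial number of rounds needs much more?
- Our relaxation $X$ contains side constraints with large coefficients. Can a bound for all memoryless rules be proved for a classical relaxation without them, such as the subtour relaxation of the travelling salesman problem?
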